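# Universal bias of nearest-neighbor scans on bounded-degree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-NN graph scan estimator learns the baseline activity of a network by averaging noisy observations over the $k$ nearest neighbors of each vertex and keeping the smallest average. Taking the minimum creates a bias, and we ask how much of it the topology can remove. The answer rests on an analogue of Stone's lemma for graph distances: if all degrees are at most $D$, a vertex is among the $k$ nearest neighbors of at most $D^2k^{(1/2+o(1))\log_2k}$ vertices. We find the extremal number up to an absolute constant factor when $D\ge k$, and show that trees of degree three attain the same exponent. We deduce an explicit approximation of the estimator, valid on every graph and against every adversary. Its error has optimal order and does not depend on the number $n$ of vertices. In particular, the Erdős–Rényi law of large numbers holds on all bounded-degree networks, with the same limit as on a path. The topology starts to affect the bias when $\log k$ is of order $\sqrt{\log n}$, and $\sqrt k$-consistency on inactive networks becomes possible at $\log_2k\sim\sqrt{2\log_2n}$.

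## 1. Introduction

We determine how far the topology of a network can influence the $k$-NN graph scan estimator of Langovoy, Gotmare and Jaggi (2017). In their model, inactive users share a baseline activity $a$, an adversary assigns higher activities to the remaining users, and all activities are observed with noise. The estimator is the smallest of $n$ averages, one over the $k$ nearest neighbors of each vertex. They prove that it is consistent on any graph, provided that one neighborhood is inactive and $k/\log n\to\infty$.

The logarithm comes from a union bound, which treats the neighborhoods as if they were disjoint. On a path or a lattice this loses little. On a general graph, however, neighborhoods of the same size have very different radii, and a great many of them can contain the same vertices. Their averages are then strongly correlated, and the minimum is less biased. Can a network of bounded degree make the scan substantially more accurate in this way?

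The obvious count says that a vertex lies in at most about $D^k$ neighborhoods, where $D$ is the maximum degree. This gives no information when $k\gg\log n$. We show that the true maximum is quasi-polynomial in $k$. As a result, the topology is irrelevant to the bias far beyond the logarithmic scale, and becomes decisive at a scale that we identify.

### 1.1 Distinctive features of the results

We assume no embedding, growth condition or random model for the graph, and ties between equidistant neighbors may be broken arbitrarily. Our **contributions** are:

- A sharp bound on the number of $k$-neighborhoods that contain a given vertex (§3).
- A nonasymptotic formula for the scan estimator under arbitrary activities and bounded noise, with error of optimal order $(\log k+\sqrt{\log D})/\sqrt k$ (§4). It yields an Erdős–Rényi law for every graph sequence with $D=n^{o(1)}$.
- The smallest and largest asymptotic bias over graphs with given $n$, $k$ and $D$, with exact constants, and the resulting threshold for $\sqrt k$-consistency (§4).

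### 1.2 Related work

Extremes of moving averages over windows of logarithmic length were determined by Erdős and Rényi (1970). Deheuvels, Devroye and Lynch (1986) found the next term, and Steinebach (1983) treated multidimensional indices. Sharp results for scans on lattices and on geometrically regular networks include Arias-Castro, Candès and Durand (2011) and Sharpnack and Arias-Castro (2016). On lattices, such results can be finer than ours.

For general families of sets, scans are usually bounded through the cardinality of the family, and converse bounds require information about overlaps, such as a large disjoint subfamily (Addario-Berry et al., 2010). Chitra et al. (2021) relate the bias in the estimated size of an anomaly to the number of candidate sets containing it. Wang, Neill and Chen (2022) calibrate graph scans by randomization on the given graph. Our probabilistic arguments use the classical combination of a union bound and a disjoint subfamily. The new point is that a degree bound alone supplies the subfamily.

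In $\mathbb R^d$, ties aside, a point is among the $k$ nearest neighbors of $O_d(k)$ points (Stone, 1977; Miller et al., 1997). Collins, Kumari and Pestov (2020) discuss the linear bound in metric spaces of finite Nagata dimension. In graphs, reverse nearest neighbors have been studied algorithmically. The first step of our upper bound, that they are closed under moving along a shortest path toward the query vertex, is the pruning principle of Yiu et al. (2006). We know of no earlier subexponential bound on their number in bounded-degree graphs. The weights in our counting argument are a multiscale form of the random descent of Knuth (1975). Up to a polynomial factor, the answer agrees with the number of partitions of $k$ into powers of two (de Bruijn, 1948).

The paper is organized as follows. Section 2 recalls the model. Section 3 bounds the overlap of neighborhoods, and Section 4 describes the estimator. Section 5 comments on computation. All proofs are in the Appendix.

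## 2. Formulation: model and adversary

Let $G=(V,E)$ be an undirected, unweighted graph with $n$ vertices and degrees at most $D$. Let $k\ge3$, and assume that each connected component has at least $k$ vertices. We write $d$ for graph distance and $\Omega_r(v)=\{u:d(u,v)\le r\}$. The letters $c,C$ denote positive absolute constants, and $\log$ is the natural logarithm.

Let $r$ be the smallest radius with $|\Omega_r(v)|\ge k$. The *full $k$-neighborhood* of $v$ is $\mathfrak B_k^+(v)=\Omega_r(v)$. An *exact $k$-neighborhood* is a set of $k$ vertices that contains $\Omega_{r-1}(v)$ and is contained in $\Omega_r(v)$. For each $v$, one exact $k$-neighborhood $K(v)$ is chosen for scanning.

The observations are
$$X_v=A_v+\varepsilon_v .$$
The $\varepsilon_v$ are independent with a common law $F$ of mean zero and variance $\sigma^2>0$, and $|\varepsilon_v|\le M$. Inactive vertices have $A_v=a$, and active vertices have $A_v\ge b>a$. A set is *inactive* if all its vertices are. The *$k$-NN scan estimator* is
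$$\widehat a=\min_{v\in V}\frac1k\sum_{u\in K(v)}X_u .$$

As in Langovoy et al. (2017, §2.1), the adversary sets the activities of the active vertices with knowledge of the graph and the algorithm, but not of the noise. The sets $K(v)$ are also chosen independently of the noise. By conditioning, we treat both as deterministic. In limit statements $n\to\infty$ and $F$ is fixed, while the graph, $k$, $D$ and the activities may depend on $n$.

## 3. Overlap of $k$-NN graph scans

**Definition.** The *load* of a vertex $u$ is
$$\rho_k(u)=\big|\{v\in V:u\in\mathfrak B_k^+(v)\}\big| .$$
We write $\rho=\max_u\rho_k(u)$.

The load is the largest number of scanned neighborhoods that can contain $u$. Double counting gives $\rho\ge k$. Put
$$\kappa=\frac{k}{\log_2k},\qquad H(k)=\kappa^{(3+\log_2\kappa)/2}\,(\log_2k)^{\log_2e},$$
so that $\log_2H(k)=\frac12(\log_2k)^2-O(\log k\log\log k)$.

**Theorem 1.**

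(a) *In every graph, $\rho_k(u)\le C\,|\Omega_2(u)|\,H(k)$ for all $u$. In particular, $\rho\le CD^2H(k)$.*

(b) *For all $D\ge k\ge3$, some tree with degrees at most $D$ has $\rho\ge cD^2H(k)$.*

(c) *For all large $k$, some tree with degrees at most three has*
$$\log_2\rho\ge\tfrac12(\log_2k)^2-C\log k\log\log k .$$

Thus no polynomial version of Stone's lemma holds, even for trees of degree three. For $3\le D<k$, the theorem determines only the leading term of the logarithm of the maximum load. The upper bound depends on all edges having the same length.

**Example.** In the complete binary tree of depth $k-1$, give length $2^i$ to the edges between depths $i-1$ and $i$. From any vertex, everything off the path to the root is farther away than the root. So the root is among the $k$ nearest neighbors of all $2^k-1$ vertices.

## 4. Bias of $k$-NN scan estimators

The noise enters through the inverse Cramér function
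$$\psi(s)=\sup\Big\{-\int t\,dQ(t):\ \mathrm{KL}(Q\,\|\,F)\le s\Big\},\qquad s\ge0,$$
where $Q$ ranges over probability laws and KL is relative entropy. Let $\bar A_{(1)}\le\dots\le\bar A_{(n)}$ be the averages of the true activities over the sets $K(v)$, sorted and listed with multiplicity. Define
$$\mu=\min_{1\le j\le n}\Big\{\bar A_{(j)}-\psi\Big(\frac{\log j}{k}\Big)\Big\}.$$
The graph and the adversary affect $\mu$ only through the sorted list. The correlations between the scanned averages do not appear.

**Theorem 2.** *For every graph, every choice of scanned neighborhoods and every strategy of the adversary,*
$$\mathbb E|\widehat a-\mu|\le CM\sqrt{\frac{\log\rho}{k}}\le C'M\,\frac{\log k+\sqrt{\log D}}{\sqrt k},$$
*with $C'$ absolute. For all large $k$ and all $3\le D\le e^k$, the last bound is attained up to an absolute constant factor.*

No relation between $k$ and $n$ is required, so the theorem also describes the estimator where it is inconsistent. Let $N$ be the number of vertices $v$ for which $K(v)$ is inactive.

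**Corollary 1.** *Suppose that $D=n^{o(1)}$. The following hold regardless of the graphs and the adversary.*

(a) *If $N=n^{1-o(1)}$ and $k/\log n\to\alpha\in(0,\infty)$, then $\widehat a\to a-\psi(1/\alpha)$ in probability.*

(b) *If $N\ge n^\gamma$ for a fixed $\gamma>0$, then $\widehat a$ is consistent if and only if $k/\log n\to\infty$.*

On an inactive path, part (a) is the Erdős–Rényi law, in probability. The next result shows where this universality ends.

**Theorem 3.** *Suppose that $k/\log n\to\infty$, $k\le n$, $D\ge3$ and*
$$\frac{2\log_2D+\frac12(\log_2k)^2}{\log_2n}\longrightarrow\beta\in[0,\infty].$$
*Put $r_n=\sigma\sqrt{2\log n/k}$.*

(a) *On every sequence of networks with $N=n^{1-o(1)}$,*
$$\sqrt{(1-\beta)_+}-o_P(1)\ \le\ \frac{a-\widehat a}{r_n}\ \le\ 1+o_P(1).$$

(b) *With all vertices inactive, the lower bound is attained by suitable graphs, possibly disconnected, and suitable scanned neighborhoods. If $\beta<\infty$, the upper bound is attained by paths.*

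(c) *If $\beta>1$, there are connected graphs and scanned neighborhoods for which*
$$\sqrt k\,(\widehat a-a)\Rightarrow\mathcal N(0,\sigma^2)$$
*against every adversary, provided that $N\ge1$. For $D=3$ the graphs are trees, and the scanned neighborhoods may be chosen arbitrarily.*

Consider inactive networks with a fixed degree bound, and $k\gg\log n$. While $\log k=o(\sqrt{\log n})$, all of them have the same bias to first order. If $\log_2k\le(1-\delta)\sqrt{2\log_2n}$ for a fixed $\delta>0$, the scan is $\sqrt k$-consistent on none of them. If $\log_2k\ge(1+\delta)\sqrt{2\log_2n}$, there are trees on which it is asymptotically as accurate as the average over one known inactive neighborhood.

Langovoy et al. (2017, Appendix) suggest that the empirical distribution function $\widehat F$ of the observations on the selected neighborhood is uniformly $\sqrt k$-consistent. On an inactive network with $a=0$, we have $|\widehat a|\le2M\|\widehat F-F\|_\infty$. So for $\beta<1$ this rate fails on every sequence of graphs.

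## 5. Distributed computation and calibration

In the direct distributed implementation of the scan, each vertex $v$ requests the observations in $K(v)$. A vertex then receives $k$ requests on average. Theorem 1 describes the worst case: the number of requests addressed to one vertex can be superpolynomial in $k$ at degree three, but it is always $O(D^2H(k))$.

On an inactive network, Theorem 2 centers the scan at $a-\psi(\log n/k)$. When the noise law is known, this correction requires no simulation on the graph. For bounded degrees it leaves an error of order at most $M\log k/\sqrt k$, however large the network is.

## Appendix: Proofs

### A.1 Thin trees

We begin with the extremal problem behind Theorem 1. In a finite rooted tree $T$, give the root level $1$, its children level $2$, and so on. Write $\ell(v)$ for the level of $v$, and $v_s$ for its ancestor at level $s\le\ell(v)$. A vertex counts as its own ancestor and descendant. Put
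$$\Gamma(v)=\{z\in T:d_T(v,z)\le\ell(v)\},$$
and call $T$ *$k$-thin* if $|\Gamma(v)|\le k$ for all $v$.

If $v\wedge z$ is the last common ancestor, then $d_T(v,z)=\ell(v)+\ell(z)-2\ell(v\wedge z)$. Hence
$$z\in\Gamma(v)\iff\ell(z)\le2\,\ell(v\wedge z).\tag{1}$$
So $\Gamma(v)$ has no vertices beyond level $2\ell(v)$. Its vertices at a level $s\le2\ell(v)$ are exactly the descendants of $v_{\lceil s/2\rceil}$ at that level.

For $J\ge1$ define
$$h_J=(k/J)^J\,2^{-\binom{J-1}{2}},\qquad O_J=\{2^{J-1}+1,\dots,2^J\},$$
and let $O_0=\emptyset$.

**Lemma 1.** *We have $\sum_Jh_J\le CH(k)$. For large $k$ and $J=\lfloor\log_2\kappa\rfloor$, we have $h_J\ge cH(k)$.*

*Proof.* Let $\lambda=\log_2k$ and $\nu=\log_2\kappa=\lambda-\log_2\lambda$. Then $H(k)=2^{(\nu^2+3\nu)/2}e^{\lambda-\nu}$. Substituting $k=2^\nu\lambda$ and completing the square gives
$$\frac{h_J}{H(k)}=\frac12\Big[(\lambda/J)^Je^{J-\lambda}\Big]\,e^{\nu-J}\,2^{-(J-\nu)^2/2+3(J-\nu)/2}.$$
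The bracket is at most $1$, and the remaining factors have a bounded sum over $J$. For $J=\lfloor\nu\rfloor$, the inequality $\log(1+x)\ge x-x^2/2$, valid for $x\ge0$, shows that the bracket is at least $\exp(-(\lambda-J)^2/(2J))$. This tends to $1$. ∎

The following is the main counting estimate.

**Proposition 1.** *A $k$-thin tree has at most $20\sum_Jh_J$ vertices.*

*Proof.* We assign weights to the vertices so that the total weight of the levels in $O_J$ is at most $2$, and then bound each weight from below.

*Step 1: the weights.* For $s\in O_J$ let $w_s=2^{-(J-1)}$. These numbers sum to $1$ over each $O_J$, and $w_s=w_{2s-1}+w_{2s}$ for $s\ge2$.

For a vertex $y$ at level $s\ge2$, let $g(y)$ be the number of descendants of $y_{\lceil s/2\rceil}$ at level $s$. Define
$$p(\text{root})=1,\qquad p(y)=p(y_{\lceil s/2\rceil})/g(y).$$
By induction, the sum of $p$ over any one level is at most $1$. Let $\Delta(y)$ be the set of descendants of $y$ at levels at most $2\ell(y)$.

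For a vertex $v$ with $\ell(v)\in O_J$, put $t=\lfloor\ell(v)/2\rfloor$ and
$$W(v)=\sum_{s=t+1}^{2t}w_s\,\frac{p(v_s)}{|\Delta(v_s)|}.$$
In every term, $v\in\Delta(v_s)$ and $s\in O_{J-1}\cup O_J$. A given vertex $y$ therefore occurs as $v_s$ for at most $|\Delta(y)|$ vertices $v$, and
$$\sum_{v:\,\ell(v)\in O_J}W(v)\le\sum_{s\in O_{J-1}\cup O_J}w_s\sum_{y:\,\ell(y)=s}p(y)\le2.\tag{2}$$

*Step 2: a lower bound on each weight.* Fix such a vertex $v$. For $2\le r\le2t$ write $g_r=g(v_r)$, which is the number of vertices of $\Gamma(v)$ at level $r$. Let $Y=\sum_{r=2}^tg_r$, and let $Z$ be the number of vertices of $\Gamma(v)$ at levels greater than $t$. Then $Y+Z\le k$. By (1), $|\Delta(v_s)|\le Z$ for $t<s\le2t$.

Under the parent map $s\mapsto\lceil s/2\rceil$, the integers $2,\dots,2t$ form a binary tree with root $2$ and leaves $t+1,\dots,2t$, in which every internal node has two children. The leaves have total $w$-weight $1$, and the leaves below $r$ have total $w$-weight $w_r$. Moreover, $p(v_s)$ is the product of $1/g_r$ along the path from $s$ to $2$. The weighted arithmetic–geometric mean inequality gives
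$$W(v)\ge\frac1Z\prod_{s=t+1}^{2t}p(v_s)^{w_s}=\frac1Z\prod_{r=2}^{2t}g_r^{-w_r}.$$

Let $\tau=\sum_{r=2}^tw_r$, and read $(Y/\tau)^\tau$ as $1$ if $t=1$. Three more applications of the same inequality give
$$\prod_{r=2}^{t}\Big(\frac{g_r}{w_r}\Big)^{w_r}\le\Big(\frac Y\tau\Big)^\tau,\qquad\prod_{r=t+1}^{2t}\Big(\frac{g_r}{w_r}\Big)^{w_r}\le Z,\qquad\Big(\frac Z2\Big)^2\Big(\frac Y\tau\Big)^\tau\le\Big(\frac k{\tau+2}\Big)^{\tau+2}.$$
Consequently,
$$\frac1{W(v)}\le4\Big(\frac k{\tau+2}\Big)^{\tau+2}\prod_{r=2}^{2t}w_r^{w_r}.\tag{3}$$

*Step 3: summation.* Write $2t=(1+\theta)2^{J-1}$ with $0\le\theta\le1$. Then $\tau+1=\sum_{r=2}^{2t}w_r=J-1+\theta$, and
$$-\log_2\prod_{r=2}^{2t}w_r^{w_r}=\binom{J-1}2+\theta(J-1)=(1-\theta)\binom{J-1}2+\theta\binom J2 .$$
The function $f(x)=x\log x$ has $f''\le1$ on $[1,\infty)$, so
$$f(J+\theta)\ge(1-\theta)f(J)+\theta f(J+1)-\tfrac18 .$$
Thus (3) yields
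$$1/W(v)\le4e^{1/8}h_J^{1-\theta}h_{J+1}^\theta\le4e^{1/8}(h_J+h_{J+1}).$$
By (2), at most $8e^{1/8}(h_J+h_{J+1})$ vertices have their level in $O_J$. Adding the root, $|T|\le1+16e^{1/8}\sum_Jh_J\le20\sum_Jh_J$. ∎

**Proposition 2.** *For every $k\ge3$ there is a $(k-2)$-thin tree $T_k$ with at least $cH(k)$ vertices. Its degrees are at most $k-3$.*

*Proof.* The degree bound follows from thinness, since $\Gamma(v)$ contains $v$ and its neighbors. For bounded $k$, a single vertex suffices.

For large $k$, put
$$J=\lfloor\log_2\kappa\rfloor,\qquad x_j=\frac{k-3}{J2^{j-1}},\qquad d_j=\lfloor x_j\rfloor\quad(1\le j\le J).$$
Since $J2^J\le k$, we have $x_j\ge\frac32\,2^{J-j}$. Hence
$$\prod_jd_j\ge\prod_jx_j\cdot\prod_{i\ge0}\big(1-\tfrac23\,2^{-i}\big)\ge c\,(k/J)^J2^{-\binom J2}.$$

Build a tree with levels $1,\dots,2^J$. Each vertex at level $2^{j-1}$ has $d_j$ children, and every other vertex before the last level has one child. For $s\in O_j$, the only power of two in $[\lceil s/2\rceil,s)$ is $2^{j-1}$. So $\Gamma(v)$ has at most $d_j$ vertices at level $s$, and
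$$|\Gamma(v)|\le1+\sum_j2^{j-1}d_j\le k-2 .$$
The levels in $O_J$ contain $2^{J-1}\prod_jd_j\ge ch_J$ vertices. Lemma 1 completes the proof. ∎

### A.2 Networks with a common core

Call a connected graph, together with its scanned neighborhoods, an *$m$-block* if all the sets $K(v)$ contain one set $\mathcal C$ of $k-m$ vertices. We call $\mathcal C$ the *core*.

**Proposition 3.** *In each of the following cases, $m$-blocks exist with any number of vertices between $k$ and $B$.*

(a) *For large $k$ and $m=\lfloor k/\log^3k\rfloor$, one can take $\log_2B=\frac12(\log_2k)^2-O(\log k\log\log k)$. The blocks are trees with degrees at most three, and any choice of scanned neighborhoods is allowed.*

(b) *For $3\le m<k$ and $D\ge2k$, one can take $B=\lfloor D/2\rfloor^2|T_m|\ge cD^2H(m)$. The blocks have degrees at most $D$.*

*Proof.* (a) Let $R=\lceil2\log_2k\rceil$, and let $J$ be the largest integer with $1+2R^22^J\le m$. Then $1\le J\le R$ and $J=\log_2k-O(\log\log k)$.

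Build a tree $T$ whose levels are numbered $R,\dots,R2^J$, starting at the root. A vertex has two children if its level is of the form
$$(R+i)2^j,\qquad i,j\ge0,\quad i+j<J.$$
Every other vertex before the last level has one child. As $R\le R+i<2R$, these branching levels are distinct and smaller than $R2^J$. So the last level has $B=2^{J(J+1)/2}$ vertices.

Define $\Gamma(v)$ using this numbering. Equivalence (1) still holds. Let $R2^j<s\le R2^{j+1}$ with $0\le j<J$. The vertices of $\Gamma(v)$ at level $s$ share an ancestor at level $\max(R,\lceil s/2\rceil)$. Their number is therefore at most $2^q$, where $q$ counts the branching levels in $[s/2,s)$.

If $(R+i)2^{j'}$ lies in this interval, then $R2^{j'+1}>s/2>R2^{j-1}$. Hence $j'\ge j-1$ and $i\le J-j$. Each $i$ contributes at most one level to $[s/2,s)$, so $q\le J-j+1$. It follows that
$$|\Gamma(v)|\le1+\sum_{j=0}^{J-1}R2^j\,2^{J-j+1}=1+2JR2^J\le m .$$

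Let $\mathcal C$ be a binary tree with $k-m$ vertices and height at most $\log_2k$, and join its root to the root of $T$. The resulting tree has degrees at most three. In it,
$$\Omega_{\ell(v)}(v)=\mathcal C\cup\Gamma(v)\quad(v\in T),\qquad\mathcal C\subseteq\Omega_R(v)\subseteq\mathcal C\cup\Gamma(\text{root of }T)\quad(v\in\mathcal C).$$
So every vertex is the center of a ball that contains $\mathcal C$ and has at most $k$ vertices. Such a ball lies in every exact $k$-neighborhood of its center. This property survives the successive removal of deepest vertices of $T$, which gives every size from $k$ to $B$.

(b) Let $\mathcal C$ be a clique on $k-m$ vertices. Add $\lfloor D/2\rfloor$ connecting vertices, each adjacent to all of $\mathcal C$ and to the roots of its own $\lfloor D/2\rfloor$ copies of $T_m$. All degrees are at most $k+D/2\le D$.

For every $v$ there is a radius $r$ with $|\Omega_r(v)|\le m$ and $\mathcal C\subseteq\Omega_{r+1}(v)$. Indeed, take $r=\ell(v)$ in a copy of $T_m$, and $r=0$ elsewhere. List the vertices by distance from $v$, putting core vertices first in case of ties. The first $k$ vertices form an exact $k$-neighborhood containing $\mathcal C$. To obtain smaller sizes, remove deepest vertices from the copies of $T_m$, and then remove connecting vertices. ∎

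*Proof (of Theorem 1).* For distinct vertices in one component,
$$u\in\mathfrak B_k^+(v)\iff|\Omega_{d(u,v)-1}(v)|<k.\tag{4}$$

(a) Fix $u$ and let $U=\{v:u\in\mathfrak B_k^+(v)\}$. If $v\in U$ and $y\ne u$ lies on a shortest path from $v$ to $u$, then $\Omega_{d(u,y)-1}(y)\subseteq\Omega_{d(u,v)-1}(v)$. Hence $y\in U$.

Take a breadth-first search tree rooted at $u$. By the preceding observation, the vertices of $U$ at distance at least two from $u$ split into subtrees rooted at distance exactly two. In each subtree, $\ell(v)=d(u,v)-1$. Tree distances dominate graph distances, so $\Gamma(v)\subseteq\Omega_{d(u,v)-1}(v)$, and the subtree is $k$-thin by (4). Proposition 1 and Lemma 1 give $|U|\le C|\Omega_2(u)|H(k)$. Finally, $|\Omega_2(u)|\le1+D^2$.

(b) Give a vertex $u$ exactly $D$ neighbors, and join each of them to the roots of its own $D-1$ copies of $T_k$. For $v$ in a copy, $\Omega_{d(u,v)-1}(v)$ consists of $\Gamma(v)$ and one neighbor of $u$, so it has fewer than $k$ vertices. By (4), $\rho_k(u)\ge D(D-1)|T_k|$.

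(c) In the block of Proposition 3(a) with $B$ vertices, each core vertex has load $B$. ∎

### A.3 Probabilistic bounds

Each $K(v)$ meets $K(v')$ for at most $k\rho$ vertices $v'$, including $v$ itself. Greedy selection gives the following fact.

**Lemma 2.** *Among any $j$ vertices, at least $j/(k\rho)$ have pairwise disjoint scanned neighborhoods.*

We also need standard large deviation estimates in a form that is uniform in $s$. The argument for (5) is that of Csiszár (1984). Let $\bar\varepsilon$ be the average of $k$ independent noise variables, and put $\eta=3M\sqrt{\log k/k}$.

**Lemma 3.** *The function $\psi$ is nondecreasing, concave and subadditive. It satisfies $0\le\psi(s)\le M\sqrt{2s}$, and $\psi(s)\sim\sigma\sqrt{2s}$ as $s\downarrow0$. For all $s\ge0$,*
$$P\big(\bar\varepsilon<-\psi(s)\big)\le e^{-ks},\tag{5}$$
$$P\big(\bar\varepsilon\le-\psi(s)+\eta\big)\ge\tfrac14e^{-ks}.\tag{6}$$

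*Proof.* Clearly $\psi$ is nondecreasing and $\psi(0)=0$. Convexity of KL gives concavity, and hence subadditivity. Pinsker's inequality gives $\psi(s)\le M\sqrt{2s}$.

For small $\xi>0$ and $\mathrm{KL}(Q\|F)\le s$, the variational inequality for relative entropy gives
$$-\xi\int t\,dQ\le s+\log\mathbb Ee^{-\xi\varepsilon}=s+\xi^2\sigma^2/2+O(\xi^3).$$
Taking $\xi=\sqrt{2s}/\sigma$ shows that $\psi(s)\le(1+o(1))\sigma\sqrt{2s}$. Conversely, the law $dQ=(1-\xi t)\,dF$ has mean $-\xi\sigma^2$ and relative entropy $\xi^2\sigma^2/2+O(\xi^3)$. This proves the asymptotic formula.

For (5), suppose that the event has probability $p>0$. Conditionally on it, the $k$ variables have a common marginal $Q$ with mean below $-\psi(s)$, so $\mathrm{KL}(Q\|F)>s$. The conditional joint law has relative entropy $\log(1/p)$ with respect to $F^{\otimes k}$. This is at least the sum of the marginal relative entropies, and so at least $ks$.

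For (6), choose $Q_0$ with $\mathrm{KL}(Q_0\|F)\le s$ and mean at most $-\psi(s)+M/k$. Let $Q=(1-1/k)Q_0+F/k$. Its mean is at most $-\psi(s)+2M/k$, and $k\,\mathrm{KL}(Q\|F)\le(k-1)s$. Since $\eta\ge2M/k+M\sqrt{2\log k/k}$, Hoeffding's inequality shows that the event in (6) has $Q^{\otimes k}$-probability at least $1-1/k$. If $p$ is its $F^{\otimes k}$-probability, the data processing inequality gives
$$(k-1)s\ge(1-1/k)\log(1/p)-\log2 .$$
Thus $\log(1/p)\le ks+\log4$. ∎

In a disjoint union of $m$-blocks, let $\mathcal C(v)$ be the core of the block containing $v$. Hoeffding's lemma and the usual bound on a maximum of sub-Gaussian variables give
$$\mathbb E\,\Xi\le M\sqrt{2m\log(2n)},\qquad\text{where }\ \Xi=\max_v\Big|\sum_{u\in K(v)\setminus\mathcal C(v)}\varepsilon_u\Big|.\tag{7}$$
If there is a single block and $N\ge1$, then
$$\Big|k(\widehat a-a)-\sum_{u\in\mathcal C}\varepsilon_u\Big|\le\Xi.\tag{8}$$
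Here the lower bound on $\widehat a$ follows from $A_u\ge a$, and the upper bound from the inactive neighborhood.

### A.4 Proofs of the results of Section 4

*Proof (of Theorem 2).* Number the scanned neighborhoods $K_1,\dots,K_n$ so that $K_j$ has mean activity $\bar A_{(j)}$. Let $\bar\varepsilon_j$ be its mean noise. Fix $z\ge0$.

*Lower deviations.* Put $s_j=(\log j+\sqrt{\log j}+z)/k$. For $j\ge2$, concavity and the bound $\psi(s)\le M\sqrt{2s}$ give
$$\psi\Big(\frac{\log j+\sqrt{\log j}}k\Big)\le\Big(1+\frac1{\sqrt{\log j}}\Big)\psi\Big(\frac{\log j}k\Big)\le\psi\Big(\frac{\log j}k\Big)+M\sqrt{\frac2k}.$$
By subadditivity, $\psi(s_j)\le\psi(\log j/k)+M\sqrt{2/k}\,(1+\sqrt z)$ for all $j\ge1$. A union bound using (5) yields
$$P\Big(\widehat a<\mu-M\sqrt{2/k}\,(1+\sqrt z)\Big)\le e^{-z}\sum_{j\ge1}\frac{e^{-\sqrt{\log j}}}j\le3e^{-z}.\tag{9}$$

*Upper deviations.* Let $j$ attain the minimum defining $\mu$, and put $\Lambda=\log(4k\rho)+z$.

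Suppose first that $\log j\ge\Lambda$, and let $s=(\log j-\Lambda)/k$. By Lemma 2, at least $j/(k\rho)$ of $K_1,\dots,K_j$ are pairwise disjoint. By (6), each of these independently has mean noise at most $-\psi(s)+\eta$ with probability at least $k\rho e^z/j$. Except with probability $\exp(-e^z)\le e^{-z}$, we therefore have
$$\widehat a\le\bar A_{(j)}-\psi(s)+\eta\le\mu+M\sqrt{2\Lambda/k}+\eta .$$

If instead $\log j<\Lambda$, then $\bar A_{(j)}\le\mu+M\sqrt{2\Lambda/k}$. By Hoeffding's inequality, $\bar\varepsilon_j\le M\sqrt{2z/k}$ except with probability $e^{-z}$. In both cases,
$$P\Big(\widehat a>\mu+\eta+2M\sqrt{2\Lambda/k}\Big)\le e^{-z}.\tag{10}$$

Integrating (9) and (10), and using $\rho\ge k$, proves the first inequality. The second follows from Theorem 1(a), which gives $\log\rho\le C(\log^2k+\log D)$.

*Sharpness.* Let all vertices be inactive, and let $F$ be uniform on $\{-M,M\}$. The law on these two points with mean $-\theta M$ has $\mathrm{KL}\le\chi^2=\theta^2$. So $\psi(s)\ge M\sqrt s$ for $s\le1$.

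If $\log D\le\log^2k$, use Proposition 3(a) with $n=B$. Otherwise $D\ge2k$, and we use Proposition 3(b) with $m=3$ and $n=D$. In both cases, for large $k$,
$$\log n\le k,\qquad m\log(2n)\le Ck,\qquad\sqrt{\log n}\ge c\,(\log k+\sqrt{\log D}).$$
By (7) and (8), $\mathbb E|\widehat a-a|\le CM/\sqrt k$. On the other hand, $a-\mu=\psi(\log n/k)\ge M\sqrt{\log n/k}$. The triangle inequality finishes the proof. ∎

*Proof (of Corollary 1).* (a) Every $\bar A_{(j)}$ is at least $a$, and $\bar A_{(N)}=a$. Hence
$$a-\psi(\log n/k)\le\mu\le a-\psi(\log N/k).$$
Both sides tend to $a-\psi(1/\alpha)$, because a concave function is continuous on $(0,\infty)$. The error in Theorem 2 tends to zero.

(b) Since $N\ge1$, we have $|\widehat a-a|\le\max_j|\bar\varepsilon_j|$. The expectation of this maximum is at most $M\sqrt{2\log(2n)/k}$, which proves sufficiency.

For necessity, pass to a subsequence on which $k\le\alpha\log n$ for a fixed $\alpha$. By Theorem 1(a), $k\rho=n^{o(1)}$. Lemma 2 then gives $n^{\gamma-o(1)}$ disjoint inactive neighborhoods.

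Let $s=\gamma/(2\alpha)$. Choose $0<t\le\psi(s)/2$ with $P(\varepsilon\le-t)>0$, and choose $k_0$ so that $\eta\le\psi(s)/2$ for $k\ge k_0$. For $k\ge k_0$, (6) gives $P(\bar\varepsilon\le-t)\ge n^{-\gamma/2}/4$. For $k<k_0$, this probability is at least the positive constant $P(\varepsilon\le-t)^{k_0}$. By independence, $P(\widehat a\le a-t)\to1$ along the subsequence. ∎

*Proof (of Theorem 3).* For every fixed $\gamma>0$, Lemma 3 gives $\psi(\gamma\log n/k)\sim\sqrt\gamma\,r_n$.

(a) We have $a-\widehat a\le\max_j(-\bar\varepsilon_j)$. The upper bound follows from (5) and a union bound, with $s=\gamma\log n/k$ for an arbitrary $\gamma>1$.

If $\beta\ge1$, the lower bound follows from one inactive neighborhood, whose mean noise is $O_P(k^{-1/2})=o_P(r_n)$. Suppose that $\beta<1$. Theorem 1(a) gives $k\rho\le n^{\beta+o(1)}$, so there are at least $n^{1-\beta-o(1)}$ disjoint inactive neighborhoods. Fix $0<\gamma<1-\beta$. By (6) and independence, with probability tending to one,
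$$a-\widehat a\ge\psi(\gamma\log n/k)-\eta .$$
Here $\eta=o(r_n)$, because $\log k=O(\sqrt{\log n})$. Let $\gamma\uparrow1-\beta$.

(b) On a path $\rho\le2k$, and $k=n^{o(1)}$ when $\beta<\infty$. The preceding argument then works for every $\gamma<1$, so paths attain the upper bound.

For the lower bound, let $m=\lfloor k/\log^3k\rfloor$. Use Proposition 3(b) if $D\ge2k$, and Proposition 3(a) otherwise. In both cases,
$$\log_2B\ge(1-o(1))\big(2\log_2D+\tfrac12(\log_2k)^2\big),\tag{11}$$
and $B\ge2k$ for large $n$. Split $n$ into $\lceil n/B\rceil$ parts that are as equal as possible. Each part lies between $k$ and $B$, so we may take a disjoint union of blocks with these sizes.

By (11), there are at most $n^{(1-\beta)_++o(1)}$ cores. Fix $\gamma>(1-\beta)_+$, and apply (5) to averages of $k-m$ variables. With probability tending to one, every core has noise sum at least
$$-(k-m)\,\psi\Big(\frac{\gamma\log n}{k-m}\Big)=-(\sqrt\gamma+o(1))\,kr_n .$$
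Since $m=o(k)$, (7) gives $\Xi=o_P(kr_n)$. Thus $a-\widehat a\le(\sqrt\gamma+o_P(1))r_n$. Let $\gamma\downarrow(1-\beta)_+$.

(c) For those $n$ with $\log n\le(\log k)^{5/2}$, use the construction in (b). Since $\beta>1$, (11) shows that it eventually consists of a single block. Also $m\log n\le k/\sqrt{\log k}$.

Along the remaining $n$ we have $\log^2k=o(\log n)$, so $2\log D/\log n\to\beta>1$. Eventually $D\ge2k$ and $\lfloor D/2\rfloor^2\ge n$, and we use a single block from Proposition 3(b) with $m=3$. For $D=3$ this case occurs only finitely often, so the graphs are the trees of Proposition 3(a).

In both cases $m=o(k)$ and $m\log n=o(k)$. By (7) and (8), uniformly over the adversary's strategies,
$$\sqrt k\,(\widehat a-a)=\frac1{\sqrt k}\sum_{u\in\mathcal C}\varepsilon_u+o_P(1).$$
The central limit theorem completes the proof. ∎
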